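# Replication and the Limits of Design-Free Bayesian Consistency in Partially Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a posterior can be consistent under a supremum distance for every dense design, when the prior may depend on the sample size but not on the location of the design points. The model is normal regression with known variance and mean $\beta z+a(x)$, $x\in[0,1]^p$, observed $r$ times at each of $N$ sites. If the true $a$ is Hölder of order $\gamma<p/2$, such priors on the model exist if and only if $r/\log N\to\infty$. If $\gamma>p/2$ they exist without replication, and if $a$ is only assumed continuous they never exist. The case $\gamma=p/2$ is left open. The failures occur at a fixed true function, although a histogram estimator is consistent throughout. We also show that, at any level of Hölder smoothness, a fixed prior carried by the model converges to a wrong limit for some true function and some dense unreplicated design. Finally, in a varying coefficient model with continuous coefficients and i.i.d. covariates, no sequence of priors is consistent for all covariate laws of full support.

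*Keywords:* Bayesian nonparametrics, Consistency, Supremum distance, Replicated design, Partially linear model

## 1. Introduction

This paper concerns Bayesian regression with designed covariates. A covariate value, or *site*, is a point $s=(z,x)$ of $\mathcal X=[-1,1]\times[0,1]^p$, and a *design* is a sequence of distinct sites $s_1,s_2,\ldots$. As in Xiang and Walker (2013), each of the first $N$ sites is observed $r=r_N\ge1$ times, so the sample size is $n=Nr$. Responses are independent with density $f_0(y|s)=\mathrm N(y|\theta_0(s),1)$, and the regression function is partially linear:

$$\theta(z,x)=\beta z+a(x).\tag{1}$$

Writing $\bar Y_i$ for the mean response at $s_i$, a prior $\Pi_N$ gives the posterior

$$\Pi^N(d\theta)\propto\exp\Big\{-\frac r2\sum_{i=1}^N(\bar Y_i-\theta(s_i))^2\Big\}\,\Pi_N(d\theta).$$

The squared Hellinger distance at $s$ is $2-2\exp\{-(\theta(s)-\theta_0(s))^2/8\}$. Consistency in the supremum Hellinger distance therefore means that

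$$\Pi^N(\|\theta-\theta_0\|>\epsilon)\to0\quad\text{in probability for every }\epsilon>0,$$

where $\|\cdot\|$ is the supremum norm on $\mathcal X$.

Xiang and Walker (2013) obtain consistency of this kind by replicating the sites and letting the prior change with the sample size. Their example has one covariate, a Lipschitz mean, and about $\sqrt n$ replicates at about $\sqrt n$ sites. They present their conditions as guidance on how covariates should be taken. Those conditions are only sufficient, and replication might be no more than a device of the proof. We show that in model (1) it can be unavoidable, and we determine how much of it is needed.

There is now a substantial theory of posterior convergence in supremum distances. See Giné and Nickl (2011), Castillo (2014), Hoffmann et al. (2015), Yoo and Ghosal (2016), De Blasi and Walker (2016) and Castillo and Ročková (2021). These papers study suitable priors under regular sampling schemes. In general models, a consistent estimator guarantees posterior consistency outside a null set of the prior (Doob, 1949; Schwartz, 1965), and Kleijn (2021) gives conditions that remove the null set. Freedman (1965) and Diaconis and Freedman (1986) exhibit inconsistent priors. Our negative results are statements about all priors.

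The closest work concerns priors that ignore how covariates are assigned. Robins and Ritov (1997) show that, without smoothness, a procedure which ignores known assignment probabilities cannot be uniformly consistent, whether it is Bayesian or not. Ritov et al. (2014) show that priors which are not tailored to the problem can perform poorly in several models, including (1). The bias that smoothing $a$ induces in $\beta$ goes back to Rice (1986). Its Bayesian forms are the regularization-induced confounding of Hahn et al. (2018) and the prior dogmatism of Linero (2024).

We exploit the same mechanism. What is new, to our knowledge, is that it defeats every sequence of priors on the model, at a fixed true function of given smoothness, while an elementary estimator using the same data is consistent. The exact replication threshold is also new. It applies, for example, to Lipschitz $a$ when $p\ge3$.

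Section 2 sets up the definitions and a category lemma. Section 3 gives the characterization and the impossibility theorems. Section 4 constructs a piecewise constant prior which attains the threshold. Section 5 discusses the scope of the results, and the Appendix holds the remaining proofs.

## 2. Preliminaries

A prior is the law of a jointly measurable random function $\theta$ with bounded paths, such that $\|\theta-\theta_0\|$ is measurable for every continuous $\theta_0$. The paths need not be continuous. Unless stated otherwise they have the form (1), and then $\|\theta\|=|\beta|+\|a\|_\infty$. Distances between covariates are in the maximum norm.

For $\gamma>0$, let $C^\gamma$ be the Banach space of functions on $[0,1]^p$ whose derivatives of order $\lceil\gamma\rceil-1$ are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$. Its usual norm is $\|a\|_\gamma\ge\|a\|_\infty$. Thus $C^1$ denotes the Lipschitz functions. Let $C^0$ be the continuous functions, with $\|a\|_0=\|a\|_\infty$. Put

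$$\Theta_\gamma=\{\beta z+a(x):\ \beta\in\mathbb R,\ a\in C^\gamma\},\qquad\gamma\ge0.$$

**Definition.** Given $(r_N)$, a sequence of priors $(\Pi_N)$ is *universal* over $\Theta_\gamma$ if its posterior is consistent for every $\theta_0\in\Theta_\gamma$ and every design that is dense in $\mathcal X$.

The priors may depend on $N$, $r_N$ and $\gamma$, and no uniformity in $\theta_0$ or in the design is required. For estimators the corresponding property is easy to achieve.

**Lemma 1.** *Let $\theta_0$ be any continuous function on a box in $\mathbb R^d$, and let the design be dense in the box. Let $m$ be the largest integer such that each of the $m^d$ congruent sub-boxes contains at least $m$ of the first $N$ sites. On each sub-box let $\hat\theta_N$ be the average of the corresponding $\bar Y_i$. Then $\|\hat\theta_N-\theta_0\|\to0$ in probability, for any $(r_N)$.*

PROOF. Every fixed integer eventually qualifies, so $m\to\infty$. The bias is at most the largest oscillation of $\theta_0$ on a sub-box. The largest of the $m^d$ averaged errors is $O_P(\sqrt{\log m/m})$. ∎

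Fix a smooth function $0\le\psi\le1$ with $\psi(0)=1$ and support inside $(-\frac12,\frac12)^p$. If the cubes with centres $u_l$ and sides $h_l\le1$ have disjoint interiors, then scaling gives, for $\gamma>0$,

$$\Big\|\sum_lc_l\,\psi\Big(\frac{\cdot-u_l}{h_l}\Big)\Big\|_\gamma\le C_\psi\sup_l|c_l|h_l^{-\gamma}.\tag{2}$$

In the negative results the statistician may choose part of the design. Let $T\subset\mathbb N$ satisfy $t_N=|T\cap[1,N]|=o(N)$. The sites $s_i$, $i\in T$, are *prescribed*, and the priors may depend on them. A *completion* is a design having these sites in these positions. If the prescribed sites are dense, so is every completion.

The next lemma says that a procedure which is consistent for all completions must stay nearly neutral on data compatible with two different truths. The use of Baire category in consistency problems goes back to Freedman (1965).

**Lemma 2.** *Let $\gamma\ge0$. Let $U_0,U_1$ be nonempty open subsets of $\Theta_\gamma=\mathbb R\times C^\gamma$, and let $A_0,A_1$ be disjoint measurable sets of functions, bounded in $\|\cdot\|$. Suppose that $\Pi^N(A_j)\to1$ in probability for every completion and every truth in $U_j$, $j=0,1$. The priors need not have the form (1).*

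*Then there are $\theta_j\in U_j$, constants $\rho,K>0$, an integer $k\ge1$ and a countable set $E\subset[0,1]^p$ such that the following holds for all large $N$. Take $M=N-k-t_N$ distinct sites $w_1,\ldots,w_M$ whose $x$-coordinates are outside $E$, and put*

$$L(y)=\log\frac{\int_{A_1}\exp\{-\frac r2\sum_{i=1}^M(y_i-\theta(w_i))^2\}\,\Pi_N(d\theta)}{\int_{A_0}\exp\{-\frac r2\sum_{i=1}^M(y_i-\theta(w_i))^2\}\,\Pi_N(d\theta)}.$$

*Suppose that, for both $j=0$ and $j=1$, the vector $\mu\in\mathbb R^M$ lists the values at these sites of a function $\theta_j+\varphi_j(x)$ with $\|\varphi_j\|_\gamma\le\rho$. Then, for $e\sim\mathrm N(0,r^{-1}I_M)$,*

$$\mathrm P\big\{|L(\mu+e)|\le Kr(k+t_N)\big\}\ge0.6.\tag{3}$$

PROOF. Give $\mathcal X$ the discrete topology. The completions form a closed subset $\mathcal S$ of $\mathcal X^{\mathbb N}$, so $\mathcal S\times U_0\times U_1$ is completely metrizable. The expectation $\mathrm E_\theta\Pi^N(A_j)$ depends on finitely many sites and is continuous in $\theta$. Hence the sets

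$$F_m=\big\{(s,\theta_0,\theta_1):\ \mathrm E_{\theta_j}\Pi^N(A_j)\ge0.95\text{ for }j=0,1\text{ and all }N\ge m\big\}$$

are closed, and by assumption they cover the space. By Baire's theorem one of them has an interior point. The inequalities defining it then hold whenever the first $k$ free sites take certain fixed values and the two truths are within $\rho$ of certain $\theta_0,\theta_1$. In particular $\Pi_N(A_j)>0$ for $N\ge m$.

Let $E$ consist of the $x$-coordinates of these $k$ sites and of all prescribed sites. Call these sites old, and put $w_1,\ldots,w_M$ in the other positions up to $N$. Let the truth be $\theta_j+\varphi_j$. With probability at least $0.9$ we have $\Pi^N(A_j)>1/2$.

On $A_0\cup A_1$, the likelihood factor from the old sites lies between $e^{-rW}$ and $1$. Here $W=\frac12\sum_{\rm old}(|\bar Y_i|+C)^2$, and $C$ bounds $\|\theta\|$ on $A_0\cup A_1$. By Markov's inequality, $W\le K(k+t_N)$ with probability at least $0.9$, for a constant $K$. The logarithm of $\Pi^N(A_1)/\Pi^N(A_0)$ differs from $L(\mu+e)$ by at most $rW$.

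Thus $j=0$ gives $L(\mu+e)\le Kr(k+t_N)$ with probability at least $0.8$, and $j=1$ gives $L(\mu+e)\ge-Kr(k+t_N)$ with probability at least $0.8$. Together these give (3). ∎

## 3. Consistency results

**Theorem 1.** *Let $(r_N)$ be any sequence of positive integers, and consider priors on functions of the form (1).*

*(a) If $\gamma>p/2$, a fixed Gaussian prior is universal over $\Theta_\gamma$.*

*(b) If $0<\gamma<p/2$, a universal sequence of priors over $\Theta_\gamma$ exists if and only if $r_N/\log N\to\infty$.*

*(c) No sequence of priors is universal over $\Theta_0$.*

Part (a) is a standard kind of Gaussian argument and is proved in the Appendix. Sufficiency in (b) is Theorem 6. Necessity in (b), and part (c), follow from Theorems 2 and 3 on prescribing a sparse subsequence of sites that is dense in $\mathcal X$.

The exponent $p/2$ arises as follows. Two functions of the form (1) with different slopes agree on a surface $z=g(x)$. Place most sites at heights $g(x_i)\pm\epsilon$. If $\epsilon$ is of order $N^{-\gamma/p}$, a small change of $a$ in $C^\gamma$ absorbs the displacements, so these sites cannot decide between the slopes. A prior that does not know the signs nevertheless treats them as a randomized experiment with information $N\epsilon^2$, and this diverges when $\gamma<p/2$.

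The difficulty is that an arbitrary prior might cancel the effect. We use only the sites at which the noise exceeds anything the fitted function can absorb. At those sites the log odds are monotone in the signs, whatever the prior. We can then apply the antichain argument of Erdős (1945).

**Theorem 2.** *Let $0<\gamma<p/2$ and $t_N=O(N^\kappa)$, where $0<\kappa<1/2-\gamma/p$. Let $\eta>0$ satisfy*

$$64\,\eta^2\liminf_{N\to\infty}\frac{r_N}{\log N}<1-\frac{2\gamma}p-2\kappa.\tag{4}$$

*For every sequence of priors on functions of the form (1), there are a completion and a truth with $|\beta_0|\le2$ and $\|a_0\|_\gamma\le1$ for which*

$$\Pi^N\big(|\beta-\beta_0|\le1/16,\ \|a-a_0\|_\infty\le\eta\big)$$

*does not tend to one in probability.*

PROOF. Suppose otherwise. Put $\eta'=\min(\eta,1)$ and, for $j=0,1$,

$$U_j=\{|\beta-j|<1/16,\ \|a\|_\gamma<\eta'/8\},\qquad A_j=\{|\beta-j|\le1/8,\ \|a\|_\infty\le2\eta\}.$$

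Lemma 2 applies and supplies $\theta_j=\beta_jz+a_j$. These two functions agree on the graph of $g=(a_0-a_1)/(\beta_1-\beta_0)$, and $\|g\|_\infty\le2\eta'/7$. By (4) there is $\lambda\in(0,1-2\gamma/p-2\kappa)$ such that $64\eta^2r_N\le\lambda\log N$ for infinitely many $N$. We work with large $N$ of this kind.

*The sites.* Put $h=1/\lceil N^{1/p}\rceil$ and $\epsilon=\rho h^\gamma/(2C_\psi)$. Choose distinct $x_1,\ldots,x_M\in[0,1]^p$ in a translate of $h\mathbb Z^p$ that avoids $E$. For $\xi\in\{-1,1\}^M$, let

$$z_i=g(x_i)+\epsilon\xi_i,\qquad w_i=(z_i,x_i),\qquad\mu_i=\theta_0(w_i).$$

For large $N$ we have $|z_i|\le\eta'/2$. Also $|\mu_i-\theta_1(w_i)|\le2\epsilon$, so by (2) these differences are interpolated by some $\varphi_1$ with $\|\varphi_1\|_\gamma\le\rho$. Take $\varphi_0=0$, and write $\Lambda(\xi,e)=L(\mu+e)$. By (3) there is a constant $K'$ such that

$$\mathrm P\{|\Lambda(\xi,e)|\le K'rN^\kappa\}\ge0.6\quad\text{for every }\xi.\tag{5}$$

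*Monotonicity.* Regard $\Lambda$ as a function of the real variables $z_i\in[-\eta'/2,\eta'/2]$. The $i$th residual is $e_i-\Delta_i$, where

$$\Delta_i=(\beta-\beta_0)z_i+a(x_i)-a_0(x_i).$$

Let $\langle\cdot\rangle_j$ denote expectation under the normalized measure on $A_j$ appearing in the definition of $L$. Differentiation gives

$$\frac{\partial\Lambda}{\partial z_i}=r\big\langle(\beta-\beta_0)(e_i-\Delta_i)\big\rangle_1-r\big\langle(\beta-\beta_0)(e_i-\Delta_i)\big\rangle_0.$$

On both sets $|\Delta_i|\le3\eta$. On $A_1$ we have $\beta-\beta_0\ge3/4$, and on $A_0$ we have $|\beta-\beta_0|\le1/4$. Let $I=\{i:e_i\ge8\eta\}$. For $i\in I$,

$$\frac{\partial\Lambda}{\partial z_i}\ge r\Big\{\frac34(e_i-3\eta)-\frac14(e_i+3\eta)\Big\}\ge r\eta.$$

Hence changing $\xi_i$ from $-1$ to $1$, for $i\in I$, increases $\Lambda$ by at least $2r\eta\epsilon$, whatever the other signs are.

*Counting.* Let $\xi$ be uniform and independent of $e$. Condition on $e$ and on the signs outside $I$. The set of $\xi_I\in\{-1,1\}^I$ for which $|\Lambda|\le K'rN^\kappa$ contains no chain with more than $1+K'N^\kappa/(\eta\epsilon)$ elements. By repeatedly removing its minimal elements, we write it as a union of at most that many antichains. Sperner's theorem says that an antichain has at most $\binom{|I|}{\lfloor|I|/2\rfloor}\le2^{|I|}|I|^{-1/2}$ elements. The conditional probability of the event in (5) is therefore at most

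$$\Big(1+\frac{K'N^\kappa}{\eta\epsilon}\Big)|I|^{-1/2}.$$

A standard normal variable exceeds $t\ge0$ with probability at least $ce^{-t^2}$. So $|I|$ is binomial with $M\ge N/2$ trials and success probability at least $ce^{-64\eta^2r}\ge cN^{-\lambda}$. With probability tending to one, $|I|\ge cN^{1-\lambda}/4$. The probability in (5), averaged over $\xi$, is thus at most

$$o(1)+O\big(N^{\kappa+\gamma/p-(1-\lambda)/2}\big)\to0.$$

This contradicts (5). ∎

If $r_N/\log N$ does not tend to infinity, then (4) holds for small $\eta$, which gives necessity in Theorem 1(b). Without replication (4) holds for every $\eta$. In that case, if the priors keep $\|a\|_\infty$ uniformly bounded, the posterior of the slope itself is inconsistent.

The failure does not depend on the design filling $\mathcal X$ arbitrarily slowly. Let $t_N\asymp N^\kappa$ and let the prescribed sites run through successive dyadic grids. Then $m\ge cN^{\kappa/(p+2)}$ in Lemma 1. The histogram estimator converges at a polynomial rate, uniformly over all the completions and truths of Theorem 2.

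When $a_0$ is only continuous, replication does not help, even if the prior allows a nonlinear effect of $z$.

**Theorem 3.** *Let $(r_N)$ be arbitrary and $t_N=o(N)$. For every sequence of priors on additive functions $b(z)+a(x)$, there are a completion and a truth in $\Theta_0$ for which the posterior is inconsistent.*

PROOF. See Appendix.

The Gaussian prior of Theorem 1(a) has paths rougher than the functions at which it is consistent. This cannot be avoided by a fixed prior, however large $\gamma$ is.

**Theorem 4.** *Let $\gamma>0$ and $r_N=1$, and let $\Pi$ be a fixed prior with $\Pi(\Theta_\gamma)=1$. There are a dense design, $g\in C^\gamma$ and $\theta^*\in\Theta_\gamma$ with the following property. For every real $t$, if the truth is $\theta^*+t(z-g(x))$, then*

$$\Pi^N(\|\theta-\theta^*\|>\epsilon)\to0\quad\text{almost surely, for every }\epsilon>0.$$

PROOF. See Appendix.

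For $t\ne0$, the predictive density therefore converges to a wrong limit at every covariate value off the graph of $g$.

Xiang and Walker (2013) also object that the theory for i.i.d. covariates controls only an integrated distance. Once the slope may vary with $x$, there is a real obstacle to doing better. Let $p=1$ and

$$\theta(z,x)=b(x)z+a(x).\tag{6}$$

Take $n$ observations with unit normal errors and i.i.d. covariates

$$x_i\sim\mathrm{Uniform}[0,1],\qquad z_i\,|\,x_i\sim\mathrm N(g(x_i),x_i^2).\tag{7}$$

The norm is still the supremum over $\mathcal X$, so $\|\theta\|=\sup_x(|a(x)|+|b(x)|)$. For continuous $g$ the law (7) has full support. Lemma 1, applied conditionally to the observations that fall in $\mathcal X$, gives an estimator which is consistent for all continuous $a_0,b_0,g$.

**Theorem 5.** *For every sequence of priors $(\Pi_n)$ on functions of the form (6), there are continuous $a_0,b_0,g$ for which the posterior is inconsistent under (7).*

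PROOF. See Appendix.

## 4. Example

We now show that the condition in Theorem 1(b) is sufficient. As in Xiang and Walker (2013), the prior depends on the sample size and $a$ is piecewise constant.

**Theorem 6.** *If $r_N/\log N\to\infty$, the priors defined below are universal over $\Theta_\gamma$ for every $\gamma>0$.*

Let $\omega(t)=1/\log(e/t)$ for $0<t\le1$, and put

$$\mathcal K_R=\{u:\ \|u\|_\infty\le R,\ |u(x)-u(x')|\le R\,\omega(|x-x'|)\text{ for }x\neq x'\}.$$

These sets are compact in the supremum norm, and every Hölder function belongs to one of them. For an integer $m\ge2$ put $\eta=1/m$. Form a list $u_1,\ldots,u_J$ consisting of a finite $\eta/4$-net in $\mathcal K_1$, followed by one in $\mathcal K_2$, and so on up to $\mathcal K_m$. Let $m=m_N\to\infty$ so slowly that

$$\frac{r\eta^2}{\log N+J\log m}\to\infty.\tag{8}$$

Partition $[0,1]^p$ into cubes of side $2^{-n}$, where $n=Nr$. Write $[x]$ for the centre of the cube containing $x$. Under $\Pi_N$,

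$$\beta\sim\mathrm N(0,1),\qquad a(x)=u_j([x])+U_{[x]}.$$

The index $j$ has probability proportional to $\eta^{3j}$, the $U_c$ are uniform on $[-\eta,\eta]$, and all these variables are independent. The uniform terms make the integrated likelihood almost constant over all functions that fit the cube means well within the tolerance $\eta$. The correspondence between a uniform model error and a tolerance is familiar from Wilkinson (2013).

Fix a dense design and a Hölder truth, with $a_0\in\mathcal K_R$ for an integer $R$. Replacing $a_0(x)$ by $a_0([x])$ changes the law of the data by a Kullback–Leibler divergence of order $n4^{-n\min(\gamma,1)}\to0$. We may therefore assume that the responses have means $\beta_0z_i+a_0([x_i])$.

For each occupied cube, with centre $c$, let $n_c\ge r$ be its number of observations. Let $\bar z_c$ be their mean $z$-coordinate and $e_c\sim\mathrm N(0,1/n_c)$ their mean error. Put

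$$V=r\sum_{i\le N}(z_i-\bar z_{[x_i]})^2,\qquad\tau^2=\frac1{1+V},\qquad\Delta(z,x)=(\beta-\beta_0)z+u_j(x)-a_0(x).$$

Split the sum of squares into its parts within and between cubes. The within-cube part contributes the likelihood factor $\exp\{(\beta-\beta_0)S-V(\beta-\beta_0)^2/2\}$, where $S\sim\mathrm N(0,V)$. Combined with the prior of $\beta$, this gives a normal law $\nu$ under which

$$(\beta-\beta_0)/\tau\sim\mathrm N(\tau(S-\beta_0),1),\qquad\tau(S-\beta_0)=O_P(1).\tag{9}$$

Integrating out the $U_c$, the posterior of $(\beta,j)$ is proportional to $\eta^{3j}G(\beta,j)\,\nu(d\beta)$, where

$$G(\beta,j)=\prod_{c\text{ occupied}}\mathrm P_\zeta\Big\{\big|e_c-\Delta(\bar z_c,c)+\zeta/\sqrt{n_c}\big|\le\eta\Big\}\le1$$

and $\zeta$ is standard normal. By (8), $\max_c|e_c|\le\eta/4$ with probability tending to one. We work on this event.

### 4.1. Denominator

For large $N$, the net in $\mathcal K_R$ contains some $u_{j^*}$ within $\eta/4$ of $a_0$. If $|\beta-\beta_0|\le\eta/4$, every factor of $G(\beta,j^*)$ is at least $1-2e^{-r\eta^2/32}$. There are at most $N$ factors, so $G(\beta,j^*)\ge1/2$ for large $N$, by (8).

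Since $\tau\le1$ and $\eta\to0$, (9) shows that $\nu(|\beta-\beta_0|\le\eta/4)\ge2\eta^2$ with probability tending to one. The normalizing constant is then at least $\eta^{3j^*+2}$.

### 4.2. Numerator

We discard three sets.

1. The set $\{j>j^*\}$ has unnormalized mass at most $2\eta^{3j^*+3}$, and hence posterior mass at most $2\eta$.
2. On the set where $|\Delta(\bar z_c,c)|>2\eta$ for some occupied cube, $G\le2e^{-r\eta^2/4}$.
3. The set where $|\beta-\beta_0|\sqrt V>\eta\sqrt r$ has $\nu$-measure at most $2e^{-r\eta^2/4}$ with probability tending to one, by (9).

The last two sets have total posterior mass at most $4e^{-r\eta^2/4}\eta^{-3J-2}$, which tends to zero by (8).

Outside the three sets we have $u_j\in\mathcal K_R$. Since $|z_i-\bar z_{[x_i]}|\le\sqrt{V/r}$, we also have $|\Delta(z_i,[x_i])|\le3\eta$ for all $i\le N$. The points $(z_i,[x_i])$ are $\delta_N$-dense in $\mathcal X$ for some $\delta_N\to0$, so

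$$\|\Delta\|\le3\eta+|\beta-\beta_0|\,\delta_N+2R\,\omega(\delta_N).$$

As $|\beta-\beta_0|\le\|\Delta\|$, it follows that $\|\Delta\|\le(3\eta+2R\,\omega(\delta_N))/(1-\delta_N)\to0$. Finally, $\|\theta-\theta_0\|\le\|\Delta\|+\eta+R\,\omega(2^{-n})$. This proves Theorem 6. ∎

## 5. Discussion

For $0<\gamma<p/2$, Theorem 1 says that a Bayesian who works within model (1), and whose prior does not know the sites, needs exactly $N\log N=o(n)$. This is the regime in which the unsmoothed site means are already uniformly accurate. It contains the choice $N\approx\sqrt n$ of Xiang and Walker (2013), and it gives their use of replicates a justification that does not depend on a method of proof.

The unfavourable designs are unbalanced. In Theorem 2 most sites lie near a surface, and in Theorem 5 the conditional variance of $z$ vanishes at one point. An estimator can disregard the uninformative observations, but a posterior cannot. The theorems say nothing against priors built from the whole design or from the covariate law, or against priors that give up the additive or varying coefficient structure. We have assumed normal errors of known variance, and the prior of Section 4 is not meant for computation.

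We have not settled the boundary case $\gamma=p/2$. We also do not know whether Theorem 2, like Theorem 3, extends to priors with a nonlinear effect $b(z)$.

## 6. Appendix

**Proof of Theorem 1(a).** Choose $\alpha\in(p/2,\gamma)$. Let $\beta\sim\mathrm N(0,1)$, and independently let $a$ be a centred Matérn process whose reproducing kernel Hilbert space is the Sobolev space $H^\alpha([0,1]^p)$. This process has continuous paths (van der Vaart and van Zanten, 2011), and $C^\gamma\subset H^\alpha$. Call the prior $\Pi$.

Let $\theta'$ be a posterior draw when the truth is $\theta$. By Gaussian conjugacy, $\theta'-\theta=T_N\theta+\zeta_N$, where $T_N$ is linear and the law of $\zeta_N$ does not depend on $\theta$. If $\theta\sim\Pi$, then $\theta'$ and $\theta$ have the same joint law with the data. By Lemma 1 both are within $o_P(1)$ of $\hat\theta_N$. Hence $T_N\theta+\zeta_N\to0$ in probability, with $\theta\sim\Pi$ independent of $\zeta_N$.

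For $\theta_0\in\Theta_\gamma$, the Cameron–Martin theorem shows that the laws of $\theta_0+\theta$ and $\theta_0-\theta$ are absolutely continuous with respect to $\Pi$. So $T_N(\theta_0\pm\theta)+\zeta_N\to0$ in probability. Averaging over the two signs gives $T_N\theta_0+\zeta_N\to0$, which is consistency at $\theta_0$. ∎

**Proof of Theorem 3.** Suppose otherwise, and write $x^{(1)}$ for the first coordinate of $x$. Apply Lemma 2 with $\gamma=0$,

$$A_j=\{\theta:\|\theta-j(z-x^{(1)})\|<1/20\},\qquad U_j=A_j\cap\Theta_0.$$

Then $\theta_1-\theta_0=\tilde\beta(z-g(x))$, where $0.9<\tilde\beta<1.1$ and $g$ is continuous. This function is within $1/10$ of $z-x^{(1)}$, so $|g(x)-x^{(1)}|\le1/10$ on the slab $1/5<x^{(1)}<4/5$.

Choose open balls $B_0,\ldots,B_\ell$ in the slab such that $g$ oscillates by at most $\rho/4$ on each $B_{l-1}\cup B_l$, with $x^{(1)}<1/4$ on $B_0$ and $x^{(1)}>3/4$ on $B_\ell$. The balls do not depend on $N$.

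Fix a large $N$, and normalize the additive decomposition by $a(x)=\theta(0,x)$. By joint measurability, all the variables $a(x)$ are measurable with respect to one countably generated $\sigma$-field. They therefore lie in a separable space for convergence in $\Pi_N$-probability. An uncountable subset of a separable metric space contains a condensation point of itself. Applying this to $\{(x,a(x)):x\in B_l\}$, we find $u_l\in B_l$ and a sequence of distinct points $x\notin E$ tending to $u_l$ along which $a(x)\to a(u_l)$ in $\Pi_N$-probability.

Consider first a list of $M$ sites with repetitions. Put $q=\lfloor M/(2\ell)\rfloor$. For $l=1,\ldots,\ell$, take $q$ copies of $(g(u_l),u_{l-1})$ with mark $\sigma_i=1$, and $q$ copies of $(g(u_l),u_l)$ with mark $\sigma_i=-1$. Fill any remaining places with further copies having mark $0$. For every additive $\theta$ the marked sum telescopes:

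$$\sum_i\sigma_i\theta(w_i)=q\{a(u_0)-a(u_\ell)\}.$$

This is at least $0.4q$ on $A_1$ and at most $0.1q$ on $A_0$. Hence $\frac d{dt}L(y+t\sigma)\ge0.3\,rq$ for all $y$ and $t$. Put $\mu_i^\pm=\theta_0(w_i)\pm\rho\sigma_i/2$. Since $t_N=o(N)$, for large $N$ and every $e$,

$$L(\mu^++e)-L(\mu^-+e)>2Kr(k+t_N).\tag{10}$$

Now move the $x$-coordinates along the sequences found above, so that they become distinct. By dominated convergence, the left side of (10) tends to its original value for each $e$ as the displacements tend to zero. We can therefore choose distinct $x$-coordinates, outside $E$ and inside the original balls, such that (10) holds with probability at least $0.9$.

At these sites $|\theta_1-\theta_0|\le\rho/2$, so $|\mu_i^\pm-\theta_j(w_i)|\le\rho$ for $j=0,1$. As the $x$-coordinates are distinct, these differences are interpolated by continuous functions of $x$ bounded by $\rho$. Thus (3) holds for both $\mu^+$ and $\mu^-$, and (10) fails with probability at least $0.2$. This is a contradiction. ∎

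**Proof of Theorem 4.** Put $k=\lceil\gamma\rceil$, $u_l=4^{-l}\mathbf e_1$ and $h_l=4^{-l}/(2k)$ for $l\ge1$, where $\mathbf e_1$ is the first unit vector. For a sequence of signs $\xi$, define

$$g(x)=\sum_l\xi_lh_l^\gamma\,\psi\Big(\frac{x-u_l}{h_l}\Big),\qquad\lambda_l(a)=h_l^{-\gamma}\sum_{j=0}^k(-1)^j\binom kj a(u_l+jh_l\mathbf e_1).$$

By (2), $g\in C^\gamma$. Also $\|g\|_\infty\le1$ and $\lambda_l(g)=\xi_l$. Since $\lambda_l$ annihilates polynomials of degree below $k$, Taylor's theorem gives $|\lambda_l(a)|\le C\|a\|_\gamma$. For fixed $(\beta,a)$ with $a\in C^\gamma$ and independent fair signs, the strong law gives

$$\frac1m\sum_{l\le m}\xi_l\,\lambda_l(a+\beta g)\to\beta\quad\text{almost surely}.$$

By Fubini's theorem we can fix $\xi$ so that this holds for $\Pi$-almost every $(\beta,a)$. Then $\theta$ is $\Pi$-almost surely a measurable function of $a+\beta g$.

Take distinct points $x_i$ dense in $[0,1]^p$, and let $\tilde\Pi^m$ be the posterior based only on the graph sites $(g(x_i),x_i)$, $i\le m$. By Lemma 1, the infinite sequence of these observations determines $a+\beta g$, and hence $\theta$, almost surely under the joint law. Doob's (1949) martingale argument then shows that $\tilde\Pi^m$ is almost surely consistent at $\Pi$-almost every point. Fix such a point $\theta^*\in\Theta_\gamma$. Choose $m_1<m_2<\cdots$ so that, with probability at least $1-2^{-j}$ under $\theta^*$,

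$$\tilde\Pi^m(\|\theta-\theta^*\|>1/j)\le e^{-2j^2}\quad\text{for all }m\ge m_j.\tag{11}$$

Let $v_1,v_2,\ldots$ be distinct sites off the graph which are dense in $\mathcal X$. Insert $v_j$ immediately after the $m_j$th graph site.

Let the truth be $\theta^*+t(z-g(x))$. The graph observations have the same law as under $\theta^*$, so almost surely (11) holds for all large $j$. The likelihood factor from $v_1,\ldots,v_j$ is at most $1$. By the strong law it is at least $e^{-j^2}$ on $\{\|\theta-\theta^*\|\le1\}$ for all large $j$, almost surely. When exactly $j$ of the inserted sites have been observed, we therefore have

$$\Pi^N(\|\theta-\theta^*\|>1/j)\le\frac{e^{j^2}e^{-2j^2}}{1-e^{-2j^2}}\to0.\qquad∎$$

**Proof of Theorem 5.** Suppose the posterior $\Pi^n$ is always consistent. Write $z_i=g(x_i)+x_iV_i$ and $Y_i=\theta_0(z_i,x_i)+Z_i$, with independent standard normal $V_i,Z_i$. Put $\eta=1/100$ and $A_0=\{\|\theta\|\le\eta\}$.

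By dominated convergence, $\mathrm E\,\Pi^n(A_0)$ is continuous in $(a_0,b_0,g)$ for the supremum norm. Apply Baire's theorem on the open set $\{\|\theta_0\|<\eta,\ \|g\|_\infty<1\}$, as in Lemma 2. We obtain $(\theta_0,g)$ in this set, $\epsilon\in(0,1)$ and $n_0$ such that

$$\mathrm E\,\Pi^n(A_0)\ge1/2\quad\text{under }(\theta_0+\epsilon\xi(x),\ g+\epsilon\xi)\tag{12}$$

for all $n\ge n_0$ and all continuous $\xi$ with $\|\xi\|_\infty\le1$.

Put $\delta=\epsilon^2/100$. Let $0\le\chi\le1$ be continuous, equal to $1$ on $[0,\delta]$ and to $0$ beyond $2\delta$. Define

$$\theta_1=\theta_0+\chi(x)(z-g(x)),\qquad A_1=\{\|\theta-\theta_1\|\le\eta\}.$$

The slope of $\theta_1$ is $b_1=b_0+\chi$. Call $(\theta_1,g)$ the first experiment. In it, the posterior odds of $A_0$ against $A_1$ tend to zero in probability, by consistency.

The second experiment is the one in (12), with a random $\xi$ that vanishes beyond $\delta$. Divide $[0,\delta]$ into $n^3$ equal intervals. On each, let $\xi$ be an independent fair sign times a trapezoid which vanishes at the endpoints and equals $1$ except on a fraction $n^{-2}$ of the interval. Let $I=\{i\le n:x_i\le\delta\}$. With probability tending to one, the $x_i$, $i\in I$, fall on the flat parts of different intervals. On that event the $\xi_i=\xi(x_i)$, $i\in I$, are independent fair signs given all the $(x_i,V_i,Z_i)$.

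Use the same $(x_i,V_i,Z_i)$ in both experiments, and let $z_i$ refer to the first. Put

$$\Delta_i=(\theta-\theta_1)(z_i,x_i),\qquad c_i=b(x_i)-b_1(x_i),\qquad d_i=\chi(x_i)x_iV_i,\qquad v_i=x_i|V_i|.$$

The $i$th residual of $\theta$ is $Z_i-\Delta_i$ in the first experiment and $Z_i-\Delta_i-d_i-\epsilon c_i\xi_i$ in the second. Up to terms free of $\theta$, the second log likelihood minus the first is

$$D(\theta)=\epsilon\sum_{i\in I}\xi_ic_i(Z_i-\Delta_i-d_i)-\frac{\epsilon^2}2\sum_{i\in I}c_i^2-\sum_{i\le n}\Delta_id_i.$$

Let $\langle\cdot\rangle_j$ denote expectation under the first posterior conditioned on $A_j$. It does not depend on the signs. Passing to the second experiment multiplies the odds of $A_0$ against $A_1$ by $\langle e^D\rangle_0/\langle e^D\rangle_1$.

The bounds on sums below follow from the law of large numbers. They hold with probability tending to one, uniformly over the stated sets. On $A_0\cup A_1$ we have $|\Delta_i|\le2\eta+2v_i$, so

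$$\sum_i|\Delta_id_i|\le\sum_{i:\,x_i\le2\delta}(2\eta+2v_i)v_i\le n\delta^2.$$

On $A_0$ we have $|c_i+1|\le2\eta$ for $i\in I$, so $\sum_Ic_i^2\ge0.9\,n\delta$. Also $c_i(Z_i-\Delta_i-d_i)=-Z_i+R_i$, where $|R_i|\le2\eta|Z_i|+4\eta+6v_i$. This gives $\sum_IR_i^2\le0.1\,n\delta$.

The term $\epsilon\sum_I\xi_iZ_i$ is free of $\theta$ and is $O_P(\sqrt n)$. For the remainder, averaging over the signs gives $\mathrm E_\xi\exp(\epsilon\sum_I\xi_iR_i)\le\exp(\epsilon^2\sum_IR_i^2/2)$. Fubini's theorem and Markov's inequality now yield

$$\log\langle e^D\rangle_0\le-0.4\,n\delta\epsilon^2+n\delta^2+O_P(\sqrt n).$$

On $A_1$ we have $|c_i|\le\eta$. The sum $\sum_I\xi_i\langle c_i(Z_i-\Delta_i-d_i)\rangle_1$ has conditional mean zero and conditional variance $O_P(n)$. By Jensen's inequality,

$$\log\langle e^D\rangle_1\ge\langle D\rangle_1\ge-0.1\,n\delta\epsilon^2-n\delta^2-O_P(\sqrt n).$$

Since $\delta=\epsilon^2/100$, the ratio $\langle e^D\rangle_0/\langle e^D\rangle_1$ tends to zero in probability. Hence $\mathrm E\,\Pi^n(A_0)\to0$ in the second experiment, where the expectation includes the signs. But (12) holds for every choice of signs, which is a contradiction. ∎
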